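\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{op}}
\newcommand{\hs}[1]{\|#1\|_{HS}}
\newcommand{\umin}{|u_{min}|}
\newcommand{\umax}{|u_{max}|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof Of The Finite Sample Bounds\\ For Dynamic Regression Parameter Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dynamic linear regression the regression vector performs a random walk, and one wishes to learn the variances of its steps and of the observation noise. Kozdoba, Moroshko, Mannor and Crammer obtained finite sample guarantees for this problem from a concentration theorem for two quadratic statistics of the data. Their proof uses the Hanson-Wright inequality, a norm bound for sub Gaussian vectors, and the spectrum of the discrete Laplacian. We prove the theorem at full strength, with an explicit constant, and without assuming any of these results. The proof is an induction on the number of noise coordinates. Integrating out one coordinate replaces the quadratic form by a form in fewer variables, and two one-line matrix inequalities show that the induction hypothesis applies to it. There is no decoupling, no comparison with Gaussians, and no separate treatment of diagonal or cross terms. We also derive the error bounds for the variance estimators, and reduce a factor of $n^2\log^2T$ in them to $n$.
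\end{abstract}

\section{Introduction}
\label{sec:intro}

A dynamic linear regression \citep[Chapter 3]{WH} is a regression whose coefficients drift while the data is collected. We study the model
\begin{align}
\label{eq:state}
X_t &= X_{t-1}+h_t, \qquad X_0=0,\\
\label{eq:obs}
Y_t &= \inner{X_t}{u_t}+z_t, \qquad 1\le t\le T.
\end{align}
The \emph{observation vectors} $u_t\in\RR^n$ are known, non-zero, and otherwise arbitrary. The scalars $Y_t$ are observed and the states $X_t\in\RR^n$ are hidden. The coordinates of the \emph{process noise} $h_t$ have variance $\sigma^2$, and the \emph{observation noise} $z_t$ has variance $\eta^2$. All these noise variables are centered, sub Gaussian and mutually independent.

To track $X_t$ with a Kalman filter, one first needs values for $\sigma^2$ and $\eta^2$. \citet{KMMC} introduced the Spectrum Thresholding Variance Estimator (STVE) for this purpose. Their main theorem says that two quadratic statistics of $Y_1,\ldots,Y_T$ lie within $O(T^{-1/2})$ of known linear combinations of $\sigma^2$ and $\eta^2$, with exponential tails. STVE solves the resulting pair of equations.

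In this paper we give a short proof of that theorem, starting from the definition of a sub Gaussian variable. It has three ingredients: the triangle inequality, which bounds the inverse of the system (Lemma \ref{lem:M}); a second order Taylor bound for one random variable (Lemma \ref{lem:one}); and an induction that removes the noise coordinates one by one (Proposition \ref{prop:ind}). The induction is the main contribution. Its conclusion is a form of the Hanson-Wright inequality, so the main tool that the original argument imports is proved here, and by a simpler route than the ones we know from the literature.

Section \ref{sec:lit} compares the argument with earlier ones, and Section \ref{sec:notation} fixes the notation. Section \ref{sec:overview} states the main results and explains the induction. The spectral estimates are stated in Section \ref{sec:R}. Complete proofs appear in the Supplementary Material, which follows the references.

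\section{Literature}
\label{sec:lit}

For background, see \citet{WH} on dynamic regression and \citet{Ver} on sub Gaussian variables. The work closest to ours falls into three groups.

(i) \emph{Finite sample bounds for dynamic regression.} The operator formulation, the estimators and the theorem that we reprove are due to \citet{KMMC}. They expand each statistic into a process noise term, an observation noise term and a cross term. The first two are bounded by the Hanson-Wright inequality. The third is bounded by conditioning, together with a norm bound that comes from covering numbers. The norm of the inverse system is controlled through the eigenvalues of the discrete Laplacian and Cauchy interlacing. We know of no other published proof. \citet{JMSS} study a related model with stable dynamics and random observation vectors, which does not include the random walk \eqref{eq:state}.

(ii) \emph{Proofs of the Hanson-Wright inequality} \citep{HW}. A routine way to shorten the argument in (i) is to stack the two noises into one vector and to quote this inequality once. We stack them too, but this step alone leaves all the probabilistic work inside the quoted result. Its standard proof \citep{RV} uses Bernstein's inequality for the diagonal of the form, and decoupling followed by a reduction to Gaussians for the rest.

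The simplest proof we know of is that of \citet{Z25}, which avoids decoupling. It splits off the diagonal, replaces the coordinates in the off-diagonal part by Gaussians one at a time, diagonalizes the Gaussian form by rotation invariance, and estimates a chi-square moment generating function. The diagonal is bounded by a moment series, and the two parts are recombined by Cauchy-Schwarz. \citet{Sko} obtains sharp constants when the variance equals the sub Gaussian variance proxy. He also compares with Gaussians and diagonalizes, after proving a delicate one-variable bound of the same type as our Lemma \ref{lem:one}.

We share with these two proofs the idea of integrating one coordinate at a time. Each integration leaves the square of a linear form in the exponent, and they linearize this square with a new Gaussian variable. We absorb it into the quadratic form. As a result, nothing remains to be estimated when the induction ends, and the diagonal needs no treatment of its own. We make no attempt to match their constants.

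(iii) \emph{Recursions for exponentials of quadratic forms.} For Gaussian variables, successive integration updates the matrix of the form exactly, by a Schur complement. This is the classical Riccati recursion of risk-sensitive control \citep{Jac}, and our update is a simplified relative of it. In system identification, \citet{Z22} and \citet[Section 3.2]{Ztut} remove one block of noise at a time to obtain one-sided bounds on the lower tail of an empirical covariance. Here both tails are needed, around the exact mean.

\section{Notation}
\label{sec:notation}

The Euclidean norm is $|\cdot|$, and $A^*$ is the transpose of $A$. The operator norm is $\op{A}$, and $\hs{A}^2=\tr A^*A$ is the sum of the squared entries. Recall that $\hs{A}^2\le\rank(A)\op{A}^2$, and that $\op{A}=\max_{|x|=1}|\inner{Ax}{x}|$ when $A$ is symmetric.

As in \citet{KMMC}, we write $X\sim ISG_m(\sigma,\kappa)$ if $X\in\RR^m$ has independent centered coordinates of variance $\sigma^2$ that satisfy
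\begin{equation}
\label{eq:sg}
\Prob{|X_i|>s}\le 2e^{-s^2/\kappa^2}\qquad\text{for all } s>0.
\end{equation}
Finally, $\umin=\min_t|u_t|>0$ and $\umax=\max_t|u_t|$.

\section{Overview of the approach}
\label{sec:overview}

We first recall the construction of \citet{KMMC}. Collect the noises into vectors $h\in\RR^{Tn}$ and $z\in\RR^T$. Let $S$ send $h$ to its sequence of partial sums, and let $O_u$ take the inner product of the $t$-th partial sum with $u_t$. With $M=O_uS$, the system \eqref{eq:state}-\eqref{eq:obs} reads
\[
Y=Mh+z,\qquad (Mh)_t=\inner{u_t}{h_1+\cdots+h_t}.
\]
The operator $M$ has rank $T$ (see Lemma \ref{lem:M}). Fix a singular value decomposition $M=\sum_{i\le T}\chi_i^{-1}\phi_i\psi_i^*$ with $\chi_1\ge\cdots\ge\chi_T>0$, and an integer $1\le p\le T$. The pseudo-inverse of $M$ and its truncation are
\[
R=\sum_{i\le T}\chi_i\psi_i\phi_i^*,\qquad R'=\sum_{i\le p}\chi_i\psi_i\phi_i^*.
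\]
Thus $MR=I$, and $R'M=\sum_{i\le p}\psi_i\psi_i^*$ is an orthogonal projection of rank $p$. Set $r=\hs{R}^2/T$ and $r'=\hs{R'}^2/p$, so that $r'\ge r$. The deviations to be bounded are
\begin{equation}
\label{eq:Delta}
\Delta=\frac{|RY|^2}{T}-(\sigma^2+r\eta^2),\qquad
\Delta'=\frac{|R'Y|^2}{p}-(\sigma^2+r'\eta^2).
\end{equation}
When $r'>r$, STVE returns the values of the variances that would make both deviations vanish:
\begin{equation}
\label{eq:stve}
\widehat{\eta^2}=\frac{1}{r'-r}\left(\frac{|R'Y|^2}{p}-\frac{|RY|^2}{T}\right),\qquad
\widehat{\sigma^2}=\frac{|RY|^2}{T}-r\,\widehat{\eta^2}.
\end{equation}

\begin{thm}
\label{thm:main}
Let $h\sim ISG_{Tn}(\sigma,\kappa)$ and $z\sim ISG_T(\eta,\kappa)$ be independent, and let $Y=O_uSh+z$. For every $1\le p\le T$ and $0<\delta<1$,
\[
\Prob{|\Delta|\ge c\frac{B}{\sqrt T}}\le4\delta,\qquad
\Prob{|\Delta'|\ge c\frac{B}{\sqrt p}}\le4\delta,
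\]
where $c=864$ and $B=\kappa^2\left(1+\umin^{-2}\right)\log\frac1\delta$.
\end{thm}

This contains Theorem 1 of \citet{KMMC}, which has an unspecified absolute constant $c$ and has $1+\kappa^2$ in place of $\kappa^2$. For the estimators we obtain the following.

\begin{cor}
\label{cor:est}
In the setting of Theorem \ref{thm:main}, suppose that $p\ge T/4$ and $r'>r$. With probability at least $1-8\delta$,
\[
\big|\widehat{\sigma^2}-\sigma^2\big|\le\frac{3cB}{\sqrt T}\left(1-\frac r{r'}\right)^{-1},\qquad
\big|\widehat{\eta^2}-\eta^2\big|\le\frac{24cB}{\sqrt T}\left(1-\frac r{r'}\right)^{-1}n\umax^2.
\]
\end{cor}

In Corollary 2 of \citet{KMMC}, the second bound has $n^2\log^2T$ in place of $n$.

Let us describe the proof of Theorem \ref{thm:main}. Up to scaling, $\Delta'$ is a centered quadratic form $Q_A=\inner{A\xi}{\xi}-\EE\inner{A\xi}{\xi}$ in the stacked noise $\xi$. We want to bound an exponential moment of $Q_A$ in terms of $\hs{A}^2$, assuming $\op{A}\le1$. Integrating out the last coordinate of $\xi$ leads to the same problem for a smaller matrix,
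\[
A=\begin{pmatrix}D&b\\ b^*&a\end{pmatrix}\quad\longmapsto\quad \tilde A=D+\tfrac12bb^*,
\]
and adds a multiple of $a^2+|b|^2$ to the exponent. The new matrix again has operator norm at most $1$, so the step can be repeated. Moreover, $b$ occurs \emph{twice} in $A$. Deleting the last row and column therefore lowers $\hs{A}^2$ by $a^2+2|b|^2$, while the rank one correction restores at most $|b|^2$. The net decrease pays for the term added to the exponent.

\section{Properties of $O_uS$ and $R$}
\label{sec:R}

Theorem \ref{thm:main} needs only one estimate on the system, namely $\op{R}\le2/\umin$. Corollary \ref{cor:est} also needs $r$ to be bounded below. The next statement includes both.

\begin{thm}
\label{thm:R}
The pseudo-inverse $R$ of $O_uS$ satisfies
\[
\frac{1}{8n\umax^2}\le\frac{\hs{R}^2}{T}\le\frac{\hs{R^*R}}{\sqrt T}\le\op{R}^2\le\frac{4}{\umin^2}.
\]
\end{thm}

Theorem 3 of \citet{KMMC} has the same upper bound, and a lower bound of order $(n\umax\log T)^{-2}$ derived from the nuclear norm of $O_uS$. We obtain the lower bound by restarting the random walk every $2n$ steps. This changes $O_uS$ by an operator of rank at most $T/2$, and leaves an operator whose rows are short.

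\section{Conclusion And Future Work}

The concentration theorem behind STVE follows from a one-variable estimate and an induction, and the spectral estimates do not require any eigenvalue to be computed. The same induction gives a better dependence on $\delta$ and allows certain dependent noises (Section \ref{sec:ext}). We have not addressed the factor $(1-r/r')^{-1}$ in Corollary \ref{cor:est}. It can be computed from the data, and it would be interesting to determine its worst case over sequences $u_t$ of unit vectors.

\appendix
\newpage
\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\section{Outline}

Sections \ref{sec:M} and \ref{sec:main} together form the entire proof of Theorem \ref{thm:main}. Sections \ref{sec:Rproof} and \ref{sec:cor} prove Theorem \ref{thm:R} and Corollary \ref{cor:est}, and Section \ref{sec:ext} gives two extensions. None of the proofs uses a result from the cited works.

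\section{A Bound on $O_uS$, Lemma \ref{lem:M}}
\label{sec:M}

\begin{lem}
\label{lem:M}
For all $v\in\RR^T$ we have $|M^*v|\ge\frac12\umin|v|$. Consequently $M$ has rank $T$, and $\op{R'}\le\op{R}\le2/\umin$.
\end{lem}
\begin{proof}
The $t$-th block of $w=M^*v$ is $w_t=\sum_{s\ge t}v_su_s$. Thus $v_tu_t=w_t-w_{t+1}$, where $w_{T+1}=0$. The triangle inequality in $\RR^{Tn}$ gives $\umin|v|\le2|w|$.
\end{proof}

\section{Proof of Theorem \ref{thm:R}}
\label{sec:Rproof}

\begin{proof}
The three middle quantities are the mean, the quadratic mean and the maximum of the numbers $\chi_i^2$, and the last inequality is Lemma \ref{lem:M}. It remains to prove the first one.

Let $\tau(t)=2n\lfloor t/(2n)\rfloor$, and write $M=M_0+M_1$, where
\[
(M_0h)_t=\sum_{s\le\tau(t)}\inner{u_t}{h_s},\qquad
(M_1h)_t=\sum_{\tau(t)<s\le t}\inner{u_t}{h_s}.
\]
The vector $M_0h$ is a linear function of the partial sums of $h$ at times $2n,4n,\ldots$. There are at most $T/(2n)$ of these, each in $\RR^n$, so $\rank M_0\le T/2$. Also,
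\[
\hs{M_1}^2=\sum_{t\le T}(t-\tau(t))|u_t|^2\le2nT\umax^2.
\]
Let $v_1,\ldots,v_d$ be an orthonormal basis of $\ker M_0^*\subset\RR^T$. Since $MR=I$ and $M^*v_i=M_1^*v_i$, Cauchy-Schwarz gives
\[
\frac T2\le d=\sum_{i\le d}\inner{MRv_i}{v_i}=\sum_{i\le d}\inner{Rv_i}{M_1^*v_i}\le\hs{R}\hs{M_1}.
\]
Squaring yields $\hs{R}^2\ge T/(8n\umax^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

Call a real random variable $\zeta$ \emph{normalized} if $\EE\zeta=0$ and $\EE e^{\zeta^2}\le2$. Since $1+\zeta^2\le e^{\zeta^2}$, such a variable has $\EE\zeta^2\le1$.

\begin{lem}
\label{lem:one}
If $\zeta$ is normalized, $|\alpha|\le\frac14$ and $\beta\in\RR$, then
\[
\EE\exp\left(\alpha(\zeta^2-\EE\zeta^2)+\beta\zeta\right)\le\exp\left(9(\alpha^2+\beta^2)\right).
\]
\end{lem}
\begin{proof}
Put $W=\alpha\zeta^2+\beta\zeta$ and $\rho=\alpha^2+\beta^2$. From $|\beta\zeta|\le\beta^2+\zeta^2/4$ we get $|W|\le\beta^2+\zeta^2/2$. By Cauchy-Schwarz, $W^2\le\rho(\zeta^4+\zeta^2)\le8\rho e^{\zeta^2/2}$. Taylor's bound $e^W\le1+W+\frac12W^2e^{|W|}$ therefore gives
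\[
\EE e^W\le1+\alpha\EE\zeta^2+8\rho e^{\beta^2}
\le e^{\beta^2}\left(1+\alpha\EE\zeta^2+8\rho\right)
\le\exp\left(\alpha\EE\zeta^2+9\rho\right),
\]
where the middle step uses $1+\alpha\EE\zeta^2\ge0$.
\end{proof}

\begin{prop}
\label{prop:ind}
Let $\xi\in\RR^m$ have independent normalized coordinates, and write $Q_A(\xi)=\inner{A\xi}{\xi}-\EE\inner{A\xi}{\xi}$. For every symmetric $m\times m$ matrix $A$ with $\op{A}\le1$,
\[
\EE\exp\left(\frac{Q_A(\xi)}{72}\right)\le\exp\left(\frac{\hs{A}^2}{144}\right).
\]
\end{prop}
\begin{proof}
We use induction on $m$. For $m=0$ both sides equal $1$. For $m\ge1$, write
\[
\xi=(\xi',\zeta),\qquad A=\begin{pmatrix}D&b\\ b^*&a\end{pmatrix},\qquad\tilde A=D+\tfrac12bb^*,
\]
where $\zeta$ and $a$ are scalars. Then $|a|\le1$, $\op{D}\le1$, and
\[
Q_A(\xi)=Q_D(\xi')+a(\zeta^2-\EE\zeta^2)+2\inner{b}{\xi'}\zeta.
\]
Condition on $\xi'$ and apply Lemma \ref{lem:one} with $\alpha=a/72$ and $\beta=\inner{b}{\xi'}/36$. Since $\EE\inner{b}{\xi'}^2\le|b|^2$,
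\[
9(\alpha^2+\beta^2)\le\frac{a^2+\inner{b}{\xi'}^2}{144}\le\frac{a^2+|b|^2+Q_{bb^*}(\xi')}{144}.
\]
As $Q_D+\frac12Q_{bb^*}=Q_{\tilde A}$, we obtain
\begin{equation}
\label{eq:step}
\EE\exp\left(\frac{Q_A(\xi)}{72}\right)\le\exp\left(\frac{a^2+|b|^2}{144}\right)\EE\exp\left(\frac{Q_{\tilde A}(\xi')}{72}\right).
\end{equation}
For every unit vector $x\in\RR^{m-1}$,
\[
|\inner{\tilde Ax}{x}|\le|Dx|+\tfrac12\inner bx^2\le\tfrac12\left(1+|Dx|^2+\inner bx^2\right)=\tfrac12\left(1+|A(x,0)|^2\right)\le1.
\]
Hence $\op{\tilde A}\le1$, and this in turn gives
\[
\hs{\tilde A}^2-\hs{D}^2=\tr\big((\tilde A+D)(\tilde A-D)\big)=\tfrac12\inner{(\tilde A+D)b}{b}\le|b|^2.
\]
By the induction hypothesis for $\tilde A$, the right side of \eqref{eq:step} is thus at most
\[
\exp\left(\frac{a^2+2|b|^2+\hs{D}^2}{144}\right)=\exp\left(\frac{\hs{A}^2}{144}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
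It suffices to treat $\Delta'$, since $\Delta$ is the case $p=T$. The vector $\xi=(h,z)/(\sqrt3\,\kappa)$ has independent normalized coordinates, because by \eqref{eq:sg}
\[
\EE e^{\xi_i^2}=1+\int_0^\infty e^s\,\Prob{\xi_i^2>s}ds\le1+\int_0^\infty2e^{-2s}ds=2.
\]
We have $R'Y=\sqrt3\,\kappa N\xi$, where $N=\begin{pmatrix}R'M&R'\end{pmatrix}$ has rank $p$. Recall that $R'M$ is an orthogonal projection of rank $p$. The noise coordinates are centered and uncorrelated, so
\[
\EE|R'Y|^2=\sigma^2\hs{R'M}^2+\eta^2\hs{R'}^2=p(\sigma^2+r'\eta^2).
\]
By Lemma \ref{lem:M}, $\op{N}^2\le\op{R'M}^2+\op{R'}^2\le K$, where $K=1+4\umin^{-2}$. The matrix $A=N^*N/K$ therefore satisfies
\begin{equation}
\label{eq:A}
\op{A}\le1,\qquad\hs{A}^2\le p,\qquad\Delta'=\frac{3\kappa^2K}{p}\,Q_A(\xi).
\end{equation}
Proposition \ref{prop:ind} for the two matrices $\pm A/\sqrt p$, followed by Markov's inequality, gives
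\[
\Prob{|Q_A(\xi)|\ge72\sqrt p\,\log\tfrac1\delta}\le2e^{1/144}\delta\le4\delta.
\]
Since $72\cdot3\kappa^2K\log\frac1\delta\le864B$, the theorem follows from \eqref{eq:A}.
\end{proof}

\section{Proof of Corollary \ref{cor:est}}
\label{sec:cor}

\begin{proof}
Substituting \eqref{eq:Delta} into \eqref{eq:stve} gives
\[
\widehat{\sigma^2}-\sigma^2=\frac{\Delta-(r/r')\Delta'}{1-r/r'},\qquad
\widehat{\eta^2}-\eta^2=\frac1{r'}\cdot\frac{\Delta'-\Delta}{1-r/r'}.
\]
Both numerators are at most $|\Delta|+|\Delta'|$ in absolute value. By Theorem \ref{thm:main} and $p\ge T/4$, this sum is at most $3cB/\sqrt T$ with probability at least $1-8\delta$. By Theorem \ref{thm:R}, $1/r'\le1/r\le8n\umax^2$.
\end{proof}

\section{Sharper Tails and Dependent Noise}
\label{sec:ext}

Let $L=\log\frac1\delta$ and $0<\theta\le1$, and let $A$ be as in \eqref{eq:A}. Proposition \ref{prop:ind} for $\pm\theta A$ and Markov's inequality show that $|Q_A(\xi)|\le\theta p/2+72L/\theta$ with probability at least $1-2\delta$. Choosing $\theta=\min\{1,12\sqrt{L/p}\}$, we find that with this probability
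\[
|\Delta'|\le36\kappa^2\left(1+4\umin^{-2}\right)\left(\sqrt{\frac Lp}+\frac{6L}{p}\right).
\]
Thus, for $1\le L\le p$, the factor $\log\frac1\delta$ in Theorem \ref{thm:main} may be replaced by its square root, with a change of constant.

Finally, independence was used only to make the coordinates uncorrelated and to apply Lemma \ref{lem:one} to each coordinate conditionally on the preceding ones. Suppose instead that the coordinates of $(h,z)$ are listed in some fixed order and that, conditionally on its predecessors, each is centered, has its prescribed variance $\sigma^2$ or $\eta^2$, and satisfies \eqref{eq:sg}. Both uses remain valid, so Theorem \ref{thm:main} and Corollary \ref{cor:est} hold for such noises with the same proofs.

\end{document}
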